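# On Rank Collapse and Its Failure under LayerNorm: Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-attention drives token representations together as depth increases. Wu, Ajorlou, Wang, Jegelka and Jadbabaie showed that this collapse is exponential for a broad class of masks, and that it persists under layer normalization (LayerNorm) with orthogonal value matrices. Their principal result is that other value matrices prevent it: a single causal network with LayerNorm can have equilibria of every rank and avoid collapse on a set of inputs of positive measure. We give a short proof of this result in every dimension and for every sequence length. It uses uniform attention and one value matrix with geometrically decaying eigenvalues. A geometric series produces all the equilibria, and the trace of a $2\times2$ matrix shows that the first two tokens have an attracting fixed point of rank two. We also derive both collapse theorems from one convexity estimate. With LayerNorm, this weakens the hypotheses and improves the rate.

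## 1 Introduction

A deep stack of pure self-attention layers maps all tokens to nearly the same vector [1]. Wu et al. [2] examined how this *rank collapse* depends on attention masks and LayerNorm. They proved three theorems: collapse for masked attention, collapse under LayerNorm with orthogonal value matrices, and a counterexample to collapse under LayerNorm in general. The last refutes the hypothesis in [1] that LayerNorm is irrelevant to collapse.

Most of the difficulty in [2] lies in the two theorems about LayerNorm. The counterexample uses a Jordan block. Its analysis follows ratios of coordinates through nested sums and time-dependent invariant intervals, and it studies the second token on the assumption that the first has already converged. The collapse theorem invokes an ergodic theorem for products of nonnegative matrices, and then needs a separate argument for the rate. This suggests two questions:

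> *Is there one value matrix for which both the equilibria and the failure of collapse follow from elementary linear algebra?*

> *Can collapse with LayerNorm be proved by the same estimate as collapse without it?*

Both answers are yes. **Our contributions are as follows:**

- We prove the counterexample theorem [2, Theorem 3] in full, with a new value matrix. The first two tokens are analyzed jointly, so neither is assumed to have converged. The only tool from dynamics is that a fixed point attracts when its Jacobian has spectral radius below one.
- We prove [2, Theorem 2] and [2, Corollary 1] together, without an ergodic theorem. The argument covers every quasi-strongly connected mask and every input in an open hemisphere. It gives the same rate as [2, Theorem 1], whose classical proof we include.

## 2 Related work

**Averaging and consensus.** A stochastic matrix with a positive column contracts diameters. This is the classical argument of Doeblin and Dobrushin [3]. Its use on rooted graphs is standard in consensus theory [4], and Dobrushin's coefficient has been applied to products of attention matrices [5, 6]. We claim no novelty for Lemma 1 or for the proof of Theorem 1.

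**Collapse on a hemisphere.** Geshkovski et al. [7] prove exponential collapse from a hemisphere for continuous-time attention. Central, or gnomonic, projection is an established tool for continuous-time consensus on spheres; see Lageman and Sun [8] and the historical account in [9, Section 3.2]. We borrow this projection. The reweighting it induces on a nonnegative matrix is a form of Doob's $h$-transform. What we add is its application to the discrete, layer-dependent dynamics of [2], with an estimate that loses nothing in the exponential rate.

**Stable configurations in causal attention.** The closest work to our stability argument is that of Yi [10, Theorem 3.1], which disproves a conjecture of Karagodin et al. [11]. Yi finds an attracting two-token equilibrium by computing a block triangular Jacobian, and we follow that strategy. The theorem is stated for continuous time and for residual updates, but its examples can be adapted to give part 2 of Theorem 3 below. They use a diagonal value matrix and tuned attention scores, so the proof differentiates the softmax. That theorem does not supply equilibria of every rank. Our scores are zero, and the same weights give both parts of Theorem 3.

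We keep two ideas from [2]. One is the use of zero scores. The other is to build an equilibrium by repeating the first token and then appending tokens with two choices each.

## 3 Problem Setup

**Notation.** Tokens are the rows $x_1,\dots,x_N$ of $X\in\mathbb R^{N\times d}$, and $d\times d$ matrices act on them from the right. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $e_1,\dots,e_d$ for the standard basis. The convex hull of the rows of $X$ is $\operatorname{Conv}(X)$. Its diameter is $\operatorname{diam}(X)=\max_{i,j}\|x_i-x_j\|$. We assume $N\ge2$.

A mask is a directed graph $\mathcal G$ on $\{1,\dots,N\}$, in which an edge $(j,i)$ lets token $i$ attend to token $j$. The *causal* mask has the edges $(j,i)$ with $j\le i$.

**Definition 1 (Center and radius).** A *center* is a node with a directed path to every other node. A graph with a center is *quasi-strongly connected*. Its *radius* $r$ is the least integer such that some center reaches every node in at most $r$ steps.

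### 3.1 Masked attention

At layer $t$ the scores are $R^{(t)}=X^{(t)}W_Q^{(t)}(X^{(t)}W_K^{(t)})^\top/\sqrt{d_{QK}}$, where $d_{QK}>0$ is fixed. The attention matrix is row-stochastic, with

$$A^{(t)}_{ij}=\frac{\exp R^{(t)}_{ij}}{\sum_{k:\,(k,i)\in E(\mathcal G)}\exp R^{(t)}_{ik}}\quad\text{if }(j,i)\in E(\mathcal G),\qquad A^{(t)}_{ij}=0\quad\text{otherwise}.$$

### 3.2 Self-attention dynamics

The updates without and with LayerNorm are, respectively,

$$X^{(t+1)}=A^{(t)}X^{(t)}W_V^{(t)},\tag{1}$$

$$X^{(t+1)}=D^{(t)}A^{(t)}X^{(t)}W_V^{(t)}.\tag{2}$$

Here $D^{(t)}$ is the positive diagonal matrix that gives each row of $X^{(t+1)}$ unit length. An *equilibrium* of (2) is a configuration fixed by every layer.

## 4 Main Results: Collapse and Non-Collapse

Following [2], we measure collapse by

$$\mu(X)=\|X-\mathbf 1\mathbf 1^\top X/N\|_F\le\sqrt N\,\operatorname{diam}(X).\tag{3}$$

The inequality holds because the mean token lies in $\operatorname{Conv}(X)$. The assumptions are also those of [2]:

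- **A1** Every node of $\mathcal G$ has a self-loop.
- **A2** The norms $\|W_Q^{(t)}\|$ and $\|W_K^{(t)}\|$ are bounded in $t$.
- **A3** The products $M_t=W_V^{(0)}\cdots W_V^{(t-1)}$, with $M_0=I$, are bounded in $t$.

### 4.1 Masked Attention

**Theorem 1** ([2, Theorem 1]). *Let $\mathcal G$ be quasi-strongly connected with radius $r$, and assume A1–A3. Along each trajectory of (1) there is $\epsilon\in(0,1/N)$ such that*

$$A^{(t)}_{ij}\ge\epsilon\qquad\text{for all }t\ge0\text{ and }(j,i)\in E(\mathcal G).\tag{4}$$

*For any such $\epsilon$ there is $C>0$ with $\mu(X^{(t)})\le C(1-\epsilon^r)^{t/r}$ for all $t\ge0$.*

The proof is in Appendix A. Within $r$ layers, every token puts weight at least $\epsilon^r$ on one center, and this common part cancels in differences.

### 4.2 Masked Attention with LayerNorm: Rank Collapse

**Theorem 2.** *Let $\mathcal G$ be quasi-strongly connected with radius $r$. Assume A1–A2, that every $W_V^{(t)}$ is orthogonal, and that some unit vector $v$ satisfies*

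$$\langle x_i^{(0)},v\rangle>0\qquad\text{for all }i.\tag{H}$$

*Then (2) is defined for all $t$, and (4) holds for some $\epsilon\in(0,1/N)$. For any such $\epsilon$ there is $C>0$ with*

$$\mu(X^{(t)})\le C(1-\epsilon^r)^{t/r}\le C(1-N\epsilon^{2r})^{t/(2r)}\qquad\text{for all }t\ge0.\tag{5}$$

The proof is in Appendix B. After central projection onto the hyperplane $\langle z,v\rangle=1$, the normalized update becomes ordinary averaging.

**Recovering the original statements.** Theorem 2 of [2] asserts the last bound in (5) when $\mathcal G$ is strongly connected, $N\le d$, and $X^{(0)}$ has full rank. In that case the equations $\langle x_i^{(0)},v\rangle=1$ have a solution, and normalizing it gives (H). Corollary 1 of [2] asserts the weaker bound $C(1-\epsilon^{2r})^{t/(2r)}$ for quasi-strongly connected masks and tokens on the sphere with nonnegative pairwise inner products. There (H) holds with $v$ proportional to $\sum_jx_j^{(0)}$.

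### 4.3 Masked Attention with LayerNorm: Counterexample

Take the causal mask, $W_Q^{(t)}=W_K^{(t)}=0$ and $W_V^{(t)}=V$. Then (2) becomes

$$x_i\longmapsto g(x_1+\dots+x_i),\qquad g(z)=\frac{zV}{\|zV\|}.\tag{6}$$

We first choose where the first two tokens should settle, and then define $V$ so that this pair is fixed.

#### 4.3.1 An example in the plane

Let $N=d=2$ and $y=(-8/9,\sqrt{17}/9)$. Define $V$ by $e_1V=e_1$ and $(e_1+y)V=y/3$. Then $(e_1,y)$ is an equilibrium of rank two. Both eigenvalues of the Jacobian there are $1/3$, as Appendix C.2 shows, so all nearby inputs converge to it.

#### 4.3.2 The general construction

For $N,d\ge2$, put

$$\lambda=\frac1{N+1},\qquad y=(\lambda^2-1)\,e_1+\lambda\sqrt{2-\lambda^2}\;e_2.$$

Then $y$ is a unit vector and $e_1,y,e_3,\dots,e_d$ is a basis. Define $V$ by

$$e_1V=e_1,\qquad yV=\lambda y-e_1,\qquad e_jV=\lambda^{j-1}e_j\quad(3\le j\le d).\tag{7}$$

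**Theorem 3** ([2, Theorem 3], with new weights). *Let $N,d\ge2$ and let $\mathcal G$ be the causal mask. The weights $W_Q^{(t)}=W_K^{(t)}=0$ and $W_V^{(t)}=V$ satisfy A2–A3, and the following hold for (2).*

1. *For each $1\le k\le\min\{N,d\}$, at least $2^k$ equilibria have rank $k$.*
2. *There is a nonempty open set $\Omega\subset(\mathbb S^{d-1})^N$, hence one of positive measure, such that every $X^{(0)}\in\Omega$ satisfies*
$$\liminf_{t\to\infty}\ \inf_{\operatorname{rank}L\le1}\|X^{(t)}-L\|_F\ \ge\ \frac1{N+1}.$$
*In particular, $X^{(t)}$ does not converge to a rank one subspace.*

The proof is in Appendix C.

**Remark 1.** The condition $N,d\ge2$ is implicit in [2], since otherwise every configuration has rank one. When $\min\{N,d\}=1$, part 1 holds with $V=I$: take all tokens equal to $e_1$, or all equal to $-e_1$.

### 4.4 Discussion

**Why the proof shortens.** For the Jordan block of [2], the Jacobian of the first token's update at its limit has all eigenvalues equal to one. Linearization is then inconclusive, and the trajectories have to be followed by hand. The matrix (7) has widely separated eigenvalues. Read in increasing order, they allow a new independent token to be appended to an equilibrium. Read in decreasing order, they damp perturbations out of the plane of $e_1$ and $e_2$. What remains is a computation in that plane.

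**Orthogonality is needed in Theorem 2.** The causal mask is quasi-strongly connected, and the set $\Omega$ that we construct satisfies (H) with $v=e_2$. Orthogonality therefore cannot be weakened to A3.

## 5 Conclusion

Both collapse theorems of [2] come from one fact: averages that share a common term lie in a shrunken copy of the convex hull. The counterexample comes from a geometric series and a trace identity. Like the theorem in [2], ours guarantees only that rank at least two survives on a set of positive measure. We make no claim that the full-rank equilibria attract.

## References

[1] Y. Dong, J.-B. Cordonnier and A. Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. *ICML*, 2021.

[2] X. Wu, A. Ajorlou, Y. Wang, S. Jegelka and A. Jadbabaie. On the role of attention masks and LayerNorm in transformers. *NeurIPS*, 2024. arXiv:2405.18781.

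[3] R. L. Dobrushin. Central limit theorem for nonstationary Markov chains, I. *Theory Probab. Appl.* 1, 1956.

[4] M. Cao, A. S. Morse and B. D. O. Anderson. Reaching a consensus in a dynamically changing environment: a graphical approach. *SIAM J. Control Optim.* 47, 2008.

[5] U. Biccari, Q. Huang and E. Zuazua. Interior interpretability with attention rollout: contraction and propagation profiles in Transformers. arXiv:2607.22367, 2026.

[6] P. Rola. An equality condition for the Dobrushin bound on attention rollout and how often it holds in trained transformers. arXiv:2610.05558, 2026.

[7] B. Geshkovski, C. Letrouit, Y. Polyanskiy and P. Rigollet. A mathematical perspective on Transformers. arXiv:2312.10794, 2023.

[8] C. Lageman and Z. Sun. Consensus on spheres: convergence analysis and perturbation theory. *IEEE Conference on Decision and Control*, 19–24, 2016.

[9] J. Thunberg, J. Markdahl, F. Bernard and J. Goncalves. A lifting method for analyzing distributed synchronization on the unit sphere. arXiv:1805.02528, 2018.

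[10] J. Yi. Attention can hold tokens apart: stable clusters beyond the value spectrum in causal self-attention. arXiv:2611.39030, 2026.

[11] N. Karagodin, Y. Polyanskiy and P. Rigollet. Clustering in causal attention masking. arXiv:2411.04990, 2024.

## Appendix A: Proof of Theorem 1

### A.1 Auxiliary result

**Lemma 1.** *Assume A1–A2. Let $c$ be a center that reaches every node within $r$ steps.*

*(a) Every bounded trajectory satisfies (4) for some $\epsilon\in(0,1/N)$.*

*(b) If (4) holds, then $(A^{(t+r-1)}\cdots A^{(t)})_{ic}\ge\epsilon^r$ for all $i$ and $t$.*

*(c) If $B$ is row-stochastic and $B_{ic}\ge\delta\ge0$ for all $i$, then $\operatorname{diam}(BZ)\le(1-\delta)\operatorname{diam}(Z)$ for every $Z$.*

*Proof.* (a) By A2, all scores lie in some interval $[-b,b]$ with $b>0$. Take $\epsilon=e^{-2b}/N$.

(b) Pad a path from $c$ to $i$ with self-loops until it has length $r$. This walk contributes at least $\epsilon^r$ to the entry.

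(c) Every row of $BZ$ lies in $\delta z_c+(1-\delta)\operatorname{Conv}(Z)$. ∎

### A.2 Proof of the theorem

We have $X^{(t)}=A^{(t-1)}\cdots A^{(0)}X^{(0)}M_t$. This is bounded by A3, so Lemma 1(a) gives (4). Apply parts (b) and (c) to each complete block of $r$ attention matrices, and part (c) with $\delta=0$ to those left over. This gives

$$\operatorname{diam}(X^{(t)})\le\|M_t\|\,(1-\epsilon^r)^{\lfloor t/r\rfloor}\operatorname{diam}(X^{(0)}).$$

The theorem follows from A3 and (3). ∎

## Appendix B: Proof of Theorem 2

### B.1 Reduction to averaging

Put $Y^{(t)}=X^{(t)}M_t^\top$, with rows $y_i^{(t)}$. Since $M_t$ is orthogonal, $Y^{(t)}$ has the same row lengths and diameter as $X^{(t)}$, and

$$Y^{(t+1)}=D^{(t)}A^{(t)}Y^{(t)}.$$

Let $h_i^{(t)}=\langle y_i^{(t)},v\rangle$. These heights start positive by (H), and averaging and positive scaling keep them positive. Hence no zero row is ever normalized. For $t\ge1$ the tokens are unit vectors, so Lemma 1(a) gives (4). Averages of unit vectors have length at most one, so also $D^{(t)}_{ii}\ge1$ for $t\ge1$.

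For $t\ge1$ define

$$z_i^{(t)}=y_i^{(t)}/h_i^{(t)},\qquad\Delta_t=\operatorname{diam}(Z^{(t)}).$$

Then $\|z_i^{(t)}\|=1/h_i^{(t)}\ge1$. Unit vectors $u,u'$ satisfy $\|au-bu'\|^2=(a-b)^2+ab\|u-u'\|^2$. Using this with $a,b\ge1$ gives

$$\operatorname{diam}(X^{(t)})\le\Delta_t.\tag{8}$$

For $s>t\ge1$, let $P=D^{(s-1)}A^{(s-1)}\cdots D^{(t)}A^{(t)}$. From $Y^{(s)}=PY^{(t)}$ we get

$$Z^{(s)}=BZ^{(t)},\qquad B_{ij}=P_{ij}\,h_j^{(t)}/h_i^{(s)}.$$

Since $h^{(s)}=Ph^{(t)}$, the matrix $B$ is row-stochastic. Thus the hulls $\operatorname{Conv}(Z^{(t)})$ are nested, and $\Delta_t$ is nonincreasing.

### B.2 Exponential convergence rate

Take $s=t+r$ and put $q=1-\epsilon^r\in(0,1)$. The diagonal factors in $P$ are at least one, so $P_{ic}\ge\epsilon^r$ by Lemma 1(b). Since $z_i^{(s)}\in\operatorname{Conv}(Z^{(t)})$,

$$\|z_c^{(t)}\|\le\|z_i^{(s)}\|+\Delta_t\le(1+\Delta_t)\|z_i^{(s)}\|.$$

Therefore $B_{ic}=P_{ic}\|z_i^{(s)}\|/\|z_c^{(t)}\|\ge\epsilon^r/(1+\Delta_t)$, and Lemma 1(c) gives

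$$\Delta_{t+r}\le\frac{q+\Delta_t}{1+\Delta_t}\,\Delta_t.$$

As $\Delta_t\le\Delta_1$, this already proves exponential collapse. To obtain the stated rate, clear the denominator and use $1+a\le e^a$:

$$\Delta_{t+r}\le\Delta_t\,(q+\Delta_t-\Delta_{t+r})\le q\,\Delta_t\,e^{(\Delta_t-\Delta_{t+r})/q}.$$

So every $r$ layers multiply $\Delta_te^{\Delta_t/q}$ by at most $q$. By (3), (8) and the monotonicity of $\Delta_t$,

$$\mu(X^{(t)})\le\sqrt N\,\Delta_1e^{\Delta_1/q}\,q^{\lfloor(t-1)/r\rfloor}\qquad(t\ge1).$$

This gives the first inequality in (5), with $C$ enlarged to cover $t=0$. The second holds because $N\epsilon^r<1$ implies $q^2\le1-\epsilon^r\le1-N\epsilon^{2r}$. ∎

**Remark 2.** The nested hulls shrink to a point, so all the $y_i^{(t)}$ converge to one unit vector $y^\ast$. Thus $x_i^{(t)}-y^\ast M_t\to0$ for every $i$. This is the sense in which tokens converge to a common point of the sphere. In the original coordinates that point may keep moving, as it does when $W_V^{(t)}=-I$.

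## Appendix C: Proof of Theorem 3

Let $f_2$ be the unit vector in the direction of $e_1+(1-\lambda)y$, and let $f_j=e_j$ for $j\ne2$. By (7),

$$f_jV=\lambda^{j-1}f_j\qquad(1\le j\le d).$$

So $V$ is diagonalizable with eigenvalues in $(0,1]$, which gives A3. Assumption A2 is immediate. Note that $f_2,\dots,f_d$ are orthonormal, because $f_2\in\operatorname{span}(e_1,e_2)$.

### C.1 Finding the equilibria

Let $E_j=\operatorname{span}(f_j,\dots,f_d)$. Suppose that an equilibrium of (6) with fewer than $N$ tokens spans $E_{j+1}$, where $j\ge1$. We show that there are two ways to append a token and obtain an equilibrium spanning $E_j$.

Let $s\in E_{j+1}$ be the sum of the existing tokens, and put $U=V/\lambda^{j-1}$. The matrix $U$ fixes $f_j$. It preserves $E_{j+1}$ and has norm $\lambda$ there, by orthonormality. Hence

$$p=\sum_{m\ge1}sU^m\in E_{j+1}\qquad\text{satisfies}\qquad(s+p)U=p,\qquad\|p\|\le\frac{(N-1)\lambda}{1-\lambda}<1.$$

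Since $p$ is inside the unit ball, the line $p+\mathbb Rf_j$ meets the sphere in two points $x=p+\tau f_j$, both with $\tau\ne0$. Each lies in $E_j\setminus E_{j+1}$ and satisfies $(s+x)U=x$, so $g(s+x)=x$. Appending $x$ does not change the updates of earlier tokens. This proves the claim.

Now start with $N-k+1$ tokens, all equal to $f_d$ or all equal to $-f_d$. Both choices are equilibria spanning $E_d$. Apply the claim for $j=d-1,\dots,d-k+1$. These $k-1$ steps produce $2^k$ distinct equilibria with $N$ tokens, each spanning the $k$-dimensional space $E_{d-k+1}$. This proves part 1.

### C.2 Convergence analysis

We use the linearization criterion: *if the derivative of a $C^1$ map at a fixed point has spectral radius less than one, then all orbits starting in some open neighborhood converge to that point.* To see this, choose a norm in a chart for which the derivative has operator norm below one. The map then contracts a small ball about the fixed point.

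**The first two tokens.** They evolve independently of the others, by

$$F(x_1,x_2)=\big(g(x_1),\,g(x_1+x_2)\big).$$

Since $e_1V=e_1$ and $(e_1+y)V=\lambda y$, the map $F$ fixes $(e_1,y)$ and is smooth near it. If $zV=\rho u$ with $\rho>0$ and $\|u\|=1$, the derivative of $g$ at $z$ is

$$\xi\longmapsto\rho^{-1}\,\Pi_u(\xi V),\tag{9}$$

where $\Pi_u$ is the orthogonal projection onto $u^\perp$. The Jacobian of $F$ at $(e_1,y)$ is block triangular. Its diagonal blocks are the maps (9) on the tangent spaces $u^\perp$, for $(u,\rho)=(e_1,1)$ and $(u,\rho)=(y,\lambda)$.

In either case, let $n$ be a unit vector orthogonal to $u$ in the plane $\operatorname{span}(e_1,e_2)$. This plane is invariant under $V$, so $n,e_3,\dots,e_d$ is an eigenbasis of the block. The eigenvalue of $e_j$ is $\lambda^{j-1}/\rho\in(0,\lambda]$. The eigenvalue of $n$ is $\langle nV,n\rangle/\rho$. The trace of $V$ on the plane is $1+\lambda$, and $(u,n)$ is an orthonormal basis of it, so by (7)

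$$\langle nV,n\rangle=1+\lambda-\langle uV,u\rangle=\begin{cases}\lambda&\text{if }u=e_1,\\ 1+\langle e_1,y\rangle=\lambda^2&\text{if }u=y.\end{cases}$$

The eigenvalue of $n$ is therefore $\lambda$ in both blocks, and the Jacobian has spectral radius $\lambda<1$. Hence $(e_1,y)$ attracts an open neighborhood $\mathcal U\subset(\mathbb S^{d-1})^2$.

**The whole sequence.** Let

$$\Omega=\big\{X\in(\mathbb S^{d-1})^N:\ (x_1,x_2)\in\mathcal U,\ \ \langle x_i,e_2\rangle>0\text{ for all }i\big\}.$$

This set is open. It is nonempty: tilt $x_1$ slightly from $e_1$ toward $e_2$, and set all other tokens equal to $y$. Checking on the basis in (7) shows that $\langle zV,e_2\rangle=\lambda\langle z,e_2\rangle$ for every $z$. So for inputs in $\Omega$ all second coordinates stay positive, and (6) is defined at every layer.

For such an input, the first two rows of $X^{(t)}$ converge to the matrix with rows $e_1$ and $y$. Its Gram matrix has eigenvalues $1\pm\langle e_1,y\rangle$, namely $\lambda^2$ and $2-\lambda^2$. Its Frobenius distance from the matrices of rank at most one is thus its smaller singular value, $\lambda$. Including the remaining rows cannot decrease this distance. Since $\lambda=1/(N+1)$, part 2 follows. ∎
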